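\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Analysis of QoMax Algorithms for Extreme Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give short and self-contained proofs of the three theorems
of \citet{brk} on Quantile of Maxima (QoMax) algorithms for Extreme Bandits.
The main simplification concerns the vanishing regret of the anytime algorithm
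QoMax-SDA. We derive it from (1) a pathwise inequality that bounds the regret
of any policy, and (2) a counting argument showing that the best arm takes the
lead early and keeps it. The proof also gives more than the original
statement: QoMax-SDA has weakly vanishing regret without any parametric
assumption, and strongly vanishing regret for polynomial tails with positive
tail gaps.
\end{abstract}

\section{INTRODUCTION}

In a Multi-Armed Bandit, a learner repeatedly samples one of $K\ge2$ unknown
distributions $\nu_1,\dots,\nu_K$, called arms. In the \emph{Extreme Bandit}
variant \citep{cicirello}, only the largest reward she collects counts.

Let $X_{k,t}\sim\nu_k$ be independent rewards and
$X^+_{k,n}=\max_{t\le n}X_{k,t}$. A policy $\pi$ chooses an arm $I_t$ from its
past observations and receives $X_{I_t,t}$. Its extreme regret
\citep{carpentier} is
\[
\cR_T^\pi=\max_{k\le K}\bE[X^+_{k,T}]-\bE\Big[\max_{t\le T}X_{I_t,t}\Big].
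\]
As usual, the arms are unbounded above and $\bE[X^+_{k,T}]$ is finite for
large $T$. Following \citet{bhatt}, the regret vanishes in the \emph{weak}
sense if $\cR^\pi_T=o(\max_k\bE[X^+_{k,T}])$, and in the \emph{strong} sense
if $\cR_T^\pi\to0$.

Three lines of work are close to ours.
(1) For second-order Pareto arms, \citet{carpentier} and \citet{achab} bound
the regret by isolating the event that the best arm is pulled too rarely. For
bounded rewards, \citet[Proposition 4.1]{balef} relate the regret to the
fraction of suboptimal pulls.
(2) For classical bandits, \citet{chan} analyzes duels between a leader and
its challengers by treating separately the rounds where the best arm leads,
has recently lost the lead, or has not led for a long time. This scheme is
reused by \citet{sda} and \citet{lbsda}.
(3) Distribution-free algorithms for Extreme Bandits include Max-Median
\citep{bhatt} and the two algorithms of \citet{brk}, hereafter BRK. They prove
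a comparison theorem for the QoMax estimator, and deduce regret guarantees for
QoMax-ETC and for QoMax-SDA.

The theorem on QoMax-SDA takes most of the work in BRK, and we know of no
other proof of it. Their argument uses two separate comparisons of maxima, the
whole scheme (2) with an inequality imported from \citet{chan}, a truncation
of the maximum, and the asymptotics of expected maxima. It ends by balancing
three auxiliary sequences for each family of tails.

In this work, we replace these ingredients by three elementary steps. Our
theorems are numbered as in BRK, and we use none of their results. In
Section~\ref{sec:tails}, one explicit threshold gives both parts of the
comparison theorem. In Section~\ref{sec:etc}, we bound the regret of an
arbitrary policy by letting it play on after the horizon, which removes the
truncation and settles QoMax-ETC. In Section~\ref{sec:sda}, we treat QoMax-SDA
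by counting the queries of the best arm, with the leader's query count as a
clock. This takes the place of scheme (2).

\section{COMPARING TAILS}\label{sec:tails}

We write $G_k(x)=\nu_k((x,\infty))$ and $G_k(x-)=\nu_k([x,\infty))$. The
following notions are those used by BRK.

\begin{definition}[Tail families]
A distribution with survival function $G$ has an \textbf{exponential tail} if
$G(x)\sim Ce^{-\lambda x}$ with $C,\lambda>0$, and a \textbf{polynomial tail}
if $G(x)\sim Cx^{-\lambda}$ with $C>0$, $\lambda>1$. Two tails $\nu_1,\nu_2$
of the same family have a \textbf{positive tail gap} if $\lambda_1<\lambda_2$.
\end{definition}

\begin{definition}[Domination]
We write $\nu_1\succ\nu_2$ if, for some $C>1$, $G_1(x)>CG_2(x)$ for all large
$x$.
\end{definition}

We also write $\nu_1\gg\nu_2$ if this holds for every $C$, that is, if
$G_2/G_1\to0$. A positive tail gap implies $\nu_1\gg\nu_2$. Throughout the
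paper we assume that $\nu_1\succ\nu_k$ for all $k\ne1$, and that
\begin{equation}\label{eq:reg}
G_1(x-)/G_1(x)\to1\qquad\text{as }x\to\infty.
\end{equation}
Condition \eqref{eq:reg} holds for every exponential or polynomial tail and
for every atomless distribution. For general tails BRK tacitly take $G_1$
continuous, as they solve $G_1(x_n)=1-q^{1/n}$. Remark~\ref{rem:atoms} shows
that some such condition is needed.

\subsection{The QoMax Estimator}

Fix $q\in(0,1)$. Given $b$ independent batches of $n$ samples from $\nu_k$,
the QoMax $\bar X^q_{k,n,b}$ is the $\lceil bq\rceil$-th smallest of the $b$
batch maxima.

\begin{theorem}[Comparison of QoMax]\label{th:comp}
Let $\nu_1\succ\nu_2$. There are a sequence $(x_n)$, a constant $c>0$ and an
integer $n_0$ such that for all $n\ge n_0$ and $b\ge1$,
\[
\max\big\{\bP(\bar X^q_{1,n,b}\le x_n),\ \bP(\bar X^q_{2,n,b}\ge x_n)\big\}
\le e^{-cb}.
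\]
If $\nu_1\gg\nu_2$, this holds for every $c>0$, with $n_0$ depending on $c$.
\end{theorem}

Hence there is $c>0$ such that, for all large $n$, all $b\ge1$ and all
$k\ne1$,
\begin{equation}\label{eq:duel}
\bP(\bar X^q_{1,n,b}\le\bar X^q_{k,n,b})\le2e^{-cb}.
\end{equation}
If $\nu_1\gg\nu_k$ for all $k\ne1$, any $c>0$ can be used.

\begin{remark}[Large atoms]\label{rem:atoms}
Theorem~\ref{th:comp} is false if \eqref{eq:reg} is dropped. Let
$G_1(x)=2G_2(x)=16^{-\lfloor x\rfloor}$ for $x\ge1$, $q=1/2$ and
$n=4\cdot16^j$. As $j\to\infty$, the distribution functions of the two batch
maxima tend to $e^{-4}$ and $e^{-2}$ at $j$, and to $e^{-1/4}$ and $e^{-1/8}$
at $j+1$. So for each large $j$, both QoMax equal $j+1$ with probability
tending to one as $b\to\infty$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:comp}}

Like BRK, we reduce to binomial tails, as one does for Median-of-Means
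\citep{alon}. Let $\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. For
$S\sim\mathrm{Bin}(b,p)$, Chernoff's inequality states that $e^{-b\,\kl(q,p)}$
bounds $\bP(S\ge bq)$ if $p\le q$, and $\bP(S\le bq)$ if $p\ge q$. Our
threshold is the classical one of extreme value theory
\citep[Chapter 1]{leadbetter}.

Take $\theta>1$ such that $G_1\ge\theta^2G_2$ near infinity, and set
\[
u=\theta\log(1/q),\qquad x_n=\inf\{x:G_1(x)\le u/n\}\quad(n>u).
\]
Then $x_n\to\infty$ and $G_1(x_n)\le u/n\le G_1(x_n-)$. By \eqref{eq:reg},
both $nG_1(x_n)$ and $nG_1(x_n-)$ tend to $u$. Thus, for large $n$,
\begin{align*}
\bP(X^+_{1,n}\le x_n)&=\big(1-G_1(x_n)\big)^n\longrightarrow q^{\theta}<q,\\
\bP(X^+_{2,n}<x_n)&\ge\big(1-\theta^{-2}G_1(x_n-)\big)^n
\longrightarrow q^{1/\theta}>q.
\end{align*}
If $\bar X^q_{1,n,b}\le x_n$, at least $bq$ batch maxima of arm 1 are
$\le x_n$. If $\bar X^q_{2,n,b}\ge x_n$, fewer than $bq$ batch maxima of arm 2
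are $<x_n$. Chernoff's inequality gives the claim for any
\[
0<c<\min\{\kl(q,q^\theta),\ \kl(q,q^{1/\theta})\}.
\]
If $\nu_1\gg\nu_2$, then $\theta$ is arbitrary, and this minimum tends to
infinity with $\theta$. To have one sequence for all $c$, use the sequence
obtained for $c=i$ on the range $n_0(i)\le n<n_0(i+1)$, where the integers
$n_0(1)<n_0(2)<\cdots$ are chosen increasing. \qed

\section{QoMax-ETC}\label{sec:etc}

Given the horizon $T$, QoMax-ETC draws $b_T$ batches of size $n_T$ from each
arm, that is, $N_T=b_Tn_T$ samples per arm. It spends the remaining time on an
arm with the largest QoMax.

We start with a regret bound that serves for both algorithms. Fix $a\ge0$ such
that $G_k\le G_1$ on $[a,\infty)$ for all $k$, and let
\begin{equation}\label{eq:h}
h(t)=\bE[a\vee X^+_{1,t}]=a+\int_a^\infty\big(1-(1-G_1(x))^t\big)\,dx,
\end{equation}
where $\vee$ denotes the maximum. The right-hand side is nonnegative,
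nondecreasing and concave in $t\ge0$, so $h(t)/t$ is nonincreasing. Also
$h(t)\to\infty$, as $\nu_1$ is unbounded. Let $N_1(T)$ be the number of pulls
of arm 1 up to time $T$.

\begin{proposition}[Regret of any policy]\label{prop:regret}
There is a sequence $\eta_T\to0$, independent of the policy, such that
$h(T)-\eta_T\le\max_k\bE[X^+_{k,T}]\le h(T)$ and, for every policy $\pi$ and
all integers $0\le M<T$,
\[
-\eta_T\le\cR^\pi_T\le
\underbrace{h(T)-h(T-M)}_{\text{cost of $M$ lost pulls}}
+\underbrace{\bP\big(N_1(T)<T-M\big)\,h(T)}_{\text{cost of losing more}}
+\eta_T .
\]
\end{proposition}

The proof is in Appendix~\ref{app:etc}. BRK have a bound of this form for
Explore-Then-Commit policies. For adaptive policies they point out that it
would follow from a negative correlation between $X^+_{1,T}$ and the event
that arm 1 is pulled too rarely, which they leave unproved. We avoid that
question: on this event we supply the missing rewards of arm 1 \emph{after}
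time $T$, so that they are independent of it.

\begin{assumption}\label{ass:cost}
$KN_T<T$ for large $T$, and $\bE[X^+_{1,T}]-\bE[X^+_{1,T-KN_T}]\to0$.
\end{assumption}

This is the convergence required by Assumption 1 of BRK, for the exploration
length actually used.

\begin{theorem}[Regret of QoMax-ETC]\label{th:etc}
Let $q\in(0,1)$, $n_T\to\infty$ and $b_T/\log T\to\infty$. Under
Assumption~\ref{ass:cost}, the regret of QoMax-ETC vanishes in the
\textbf{strong sense}. If $\nu_1\gg\nu_k$ for all $k\ne1$, in particular for
positive tail gaps, $b_T=\Omega(\log T)$ suffices.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:regret} with $M=KN_T$. Since $x\mapsto a\vee x$ is
$1$-Lipschitz, the first term is at most
$\bE[X^+_{1,T}]-\bE[X^+_{1,T-M}]\to0$. By \eqref{eq:duel}, the algorithm
commits to a wrong arm with probability at most $2Ke^{-cb_T}$. This is
$o(1/T)$ in both cases, taking $c$ large in the second. As $h(T)\le Th(1)$,
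the second term also tends to zero.
\end{proof}

\section{QoMax-SDA}\label{sec:sda}

In this section we recall the anytime algorithm of BRK and prove that its
regret vanishes.

\subsection{Algorithm}

Fix $q\in(0,1)$ and $\gamma>0$, and set $b(n)=\lceil n^\gamma\rceil$ and
$f(r)=(\log r)^{1/\gamma}$. The rewards of arm $k$ are arranged in an infinite
i.i.d.\ array whose columns are the batches. After $n$ \emph{queries} of the
arm, the learner has pulled the entries lying in the first $n$ rows and the
first $b(n)$ columns. For $n\le j$, let $Q_k(j,n)$ be the QoMax of rows
$j-n+1,\dots,j$ of the first $b(n)$ columns. It has the law of
$\bar X^q_{k,n,b(n)}$.

Round 1 queries every arm. In round $r\ge2$, with current query counts
$n_1,\dots,n_K$:
\begin{enumerate}
\item An arm $\ell$ with the largest count is the \emph{leader}. The other
arms are \emph{challengers}.
\item Each challenger $k$ plays a \emph{duel} with the leader, comparing
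$Q_k(n_k,n_k)$ with $Q_\ell(n_\ell,n_k)$. The larger value wins.
\item A challenger is queried if it wins or if it is \emph{forced}, meaning
$n_k<f(r)$. The leader is queried if and only if no challenger is.
\end{enumerate}
Ties are broken by any rule. We write $n_k(r)$ for the count of arm $k$ after
$r$ rounds.

The analysis is unchanged if forcing means $n_k\le f(r)$. It also covers the
memory-saving implementation of BRK, which postpones the batches of the leader
that no duel needs yet. Indeed, to pass from queries to pulls we only use that
every round contains a pull and that $n$ queries of an arm cost
$\cO(n^{1+\gamma})$ pulls.

\subsection{Analysis of the Extreme Regret}

By Proposition~\ref{prop:regret}, it is enough to show that the arms $k\ne1$
are seldom queried.

\begin{lemma}[Queries of suboptimal arms]\label{lem:queries}
Let $c>0$ satisfy \eqref{eq:duel} and let $D=K^2+3K+1$. There is $s_0$ such
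that, for all $T\ge1$ and all integers $s\ge\max\{s_0,f(T)+2\}$,
\[
\bP\Big(\max_{k\ne1}n_k(T)\ge Ds\Big)\le D(2/s)^{c/2}+Te^{-cs^\gamma/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:sda}. The idea is that, as long as arm 1
wins its duels without being alone in the lead, it gains $K+1$ queries while
the largest count gains $K$. It is therefore alone in the lead by the time
that count reaches $Ds$, and no other arm catches up afterwards.

\begin{theorem}[Regret of QoMax-SDA]\label{th:sda}
For any $q\in(0,1)$ and $\gamma>0$, the regret of QoMax-SDA vanishes
\begin{enumerate}
\item[(1)] in the \textbf{strong sense} if $\nu_1$ has an exponential tail;
\item[(2)] in the \textbf{weak sense} in all cases, in particular for
polynomial tails;
\item[(3)] in the \textbf{strong sense} if $\nu_1$ has a polynomial tail and
$\nu_1\gg\nu_k$ for all $k\ne1$.
\end{enumerate}
\end{theorem}

Theorem 3 of BRK consists of (1) and the polynomial case of (2).

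\begin{proof}
Fix $0<\alpha<1/(1+\gamma)$, and let $s=\lceil T^\alpha\rceil$ and
$M=KDs\,b(Ds)=\cO(T^{\alpha(1+\gamma)})$. The first $T$ pulls occur within the
first $T$ rounds, so Lemma~\ref{lem:queries} gives
$\bP(N_1(T)<T-M)=\cO(T^{-c\alpha/2})$. Since $h(t)/t$ is nonincreasing,
$h(T)-h(T-M)\le(M/T)h(T)$. Proposition~\ref{prop:regret} yields
\[
|\cR_T^\pi|\le\cO\big(T^{\alpha(1+\gamma)-1}+T^{-c\alpha/2}\big)\,h(T)+\eta_T .
\]
Both exponents are negative and $\max_k\bE[X^+_{k,T}]\sim h(T)\to\infty$,
which proves (2).

By \eqref{eq:h}, $h(T)\le x+T\int_x^\infty G_1$ for every $x\ge a$. For an
exponential tail, $x=(\log T)/\lambda$ gives $h(T)=\cO(\log T)$, which proves
(1). For a polynomial tail, $x=T^{1/\lambda}$ gives $h(T)=\cO(T^{1/\lambda})$.
We obtain (3) by choosing $\alpha$ with $\alpha(1+\gamma)<1-1/\lambda$, and
then $c=2/\alpha$.
\end{proof}

\begin{remark}[The constant $c$]
Appendix C.3 of BRK concludes under the condition
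$f(r)\ge(4\log r/c)^{1/\gamma}$, which for the stated $f$ means $c\ge4$.
Theorem~\ref{th:comp} provides such a $c$ for positive tail gaps, but not for
general tails with equal $\lambda$. Parts (1) and (2) above use only $c>0$, so
they cover that case too. When $c>2$, summing Lemma~\ref{lem:queries} over $s$
and using $T\le e^{s^\gamma}$ also recovers the intermediate bound
$\bE[n_k(T)]=\cO((\log T)^{1/\gamma})$ of BRK. We do not claim this bound for
smaller $c$.
\end{remark}

\paragraph{Conclusion}
The guarantees of both QoMax algorithms follow from the duel estimate
\eqref{eq:duel}, one regret bound valid for all policies, and one counting
argument. We leave open whether the regret of QoMax-SDA vanishes strongly for
polynomial tails with a zero tail gap, where BRK assert only weak vanishing.

\appendix

\section{PROOF OF PROPOSITION~\ref{prop:regret} (REGRET)}\label{app:etc}

Let $Y=\max_{t\le T}X_{I_t,t}$. After time $T$, continue by pulling the arms
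in turn forever, and let $Z_{k,i}$ be the $i$-th reward obtained from arm $k$
in the whole run. Each pull is decided before its reward is seen, so
$Z_{k,1},Z_{k,2},\dots$ are i.i.d.\ with law $\nu_k$
\citep[see][Section 4.6]{lattimore}.

\paragraph{(1) Low rewards are negligible.}
Define
\[
\eta_T=\sum_{k=1}^K\bE\big[(a-X^+_{k,\lceil T/K\rceil})\vee0\big].
\]
The maxima increase to infinity almost surely and are eventually integrable,
so $\eta_T\to0$ by dominated convergence. Some arm $k$ is pulled at least
$\lceil T/K\rceil$ times by time $T$, and then
$Y\ge\max_{i\le\lceil T/K\rceil}Z_{k,i}$. Hence
$\bE[(a\vee Y)-Y]\le\eta_T$. For $x\ge a$, each reward is at most $x$ with
conditional probability at least $1-G_1(x)$ given the past, so
$\bP(Y>x)\le1-(1-G_1(x))^T$. Therefore
\[
\bE[a\vee Y]-\eta_T\le\bE[Y]\le h(T).
\]
Applied to the constant policies, this gives
$h(T)-\eta_T\le\max_k\bE[X^+_{k,T}]\le h(T)$. It follows that
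\begin{equation}\label{eq:sandwich}
-\eta_T\le\cR_T^\pi\le h(T)-\bE[a\vee Y]+\eta_T .
\end{equation}

\paragraph{(2) Supplying the missing pulls.}
Let $t=T-M$ and $\xi=\{N_1(T)<t\}$. Let $V$ be the largest of the first $t$
rewards obtained from arm 1 after time $T$. Then
\[
a\vee\max_{i\le t}Z_{1,i}\ \le\ (a\vee Y)+\ind_\xi\cdot(a\vee V).
\]
Indeed, outside $\xi$ the rewards $Z_{1,1},\dots,Z_{1,t}$ are all at most $Y$,
and on $\xi$ each is at most $Y$ or at most $V$. The variable $V$ is
independent of $\xi$ and has the law of $X^+_{1,t}$. Taking expectations,
\[
\bE[a\vee Y]\ge h(t)-\bP(\xi)h(t)\ge h(T-M)-\bP(\xi)h(T),
\]
and \eqref{eq:sandwich} gives the result. \qed

\section{PROOF OF LEMMA~\ref{lem:queries} (SDA)}\label{app:sda}

The \emph{level} of a round is the leader's count at its start. From one round
to the next, the level increases by $0$ or $1$. The level of round $r$ lies
between $(r-1)/K$ and $r-1$.

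\paragraph{(1) Good levels.}
Call an integer $j$ \emph{$y$-good} if, for all $k\ne1$ and all integers $n$
with $y\le n\le j$,
\[
Q_1(n,n)>Q_k(j,n)\qquad\text{and}\qquad Q_1(j,n)>Q_k(n,n).
\]
This property depends only on the reward arrays. It ensures that, at level
$j$, arm 1 wins each of its duels in which the challenger has at least $y$
queries. By \eqref{eq:duel} and the convergence of $\sum_ne^{-cn^\gamma/2}$,
for all large $y$ and all $j$,
\[
\bP(j\text{ is not $y$-good})\le4K\sum_{n\ge y}e^{-cn^\gamma}
\le e^{-cy^\gamma/2}.
\]
Put $m=f(s/2)$, so that $e^{-cm^\gamma/2}=(2/s)^{c/2}$, and take $s_0$ large.
By Markov's inequality and a union bound, outside an event of probability at
most $D(2/s)^{c/2}+Te^{-cs^\gamma/2}$:
\begin{enumerate}
\item[(a)] at most $s$ integers in $[s,Ds)$ are not $m$-good;
\item[(b)] every integer $j\le T$ is $s$-good.
\end{enumerate}
We show that (a) and (b) imply $n_k(T)<Ds$ for all $k\ne1$. We consider only
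the first $T$ rounds, and we may assume that some arm reaches $Ds$ queries
during them.

\paragraph{(2) Rounds at a good level.}
Every arm has at least $m$ queries after $s$ rounds. Indeed, $m\le(s/2-1)/K$
for large $s$. An arm with $n_k(s)<m$ would thus be a forced challenger in
every round $r\in[s/2,s]$, giving $n_k(s)\ge s/2>m$.

So arm 1 wins all its duels in a round whose level $j\ge s$ is $m$-good. Such
a round has one of three types:
\begin{enumerate}
\item[(i)] arm 1 leads, and only forced challengers are queried;
\item[(ii)] arm 1 leads, and it is the only arm queried;
\item[(iii)] another arm leads, arm 1 is queried, and the leader is not.
\end{enumerate}
A forced arm has at most $f(T)+1<s$ queries after being queried. Hence a round
of type (i) changes neither the level nor the set of arms with $j$ queries.

\paragraph{(3) Arm 1 takes the lead.}
For $j\le Ds$, let $A_j\ne\emptyset$ be the set of arms that are the first to
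reach $j$ queries, all in the same round. We claim that $A_{j+1}=\{1\}$ for
some $j\in[s,Ds)$.

Suppose not, and let $j\in[s,Ds)$ be $m$-good. The last round of level $j$ is
then of type (iii), so arm 1 is queried at least once at this level. If it is
queried only once, all earlier rounds of the level are of type (i). In that
case, when the last round starts, the arms with $j$ queries are still those of
$A_j$. The leader is one of them and is not queried, so
$A_{j+1}\subsetneq A_j$.

A subset of $\{1,\dots,K\}$ cannot shrink $K$ times in a row and remain
nonempty. Thus arm 1 is queried at least $K+1$ times during any $K$
consecutive $m$-good levels in $[s,Ds)$. Cut this range into $(K+3)s$ blocks
of $K$ consecutive integers. By (a), at least $(K+2)s$ blocks contain only
$m$-good levels. When the largest count reaches $Ds$, arm 1 therefore has at
least
\[
(K+1)(K+2)s=(D+1)s
\]
queries. This is a contradiction.

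\paragraph{(4) Arm 1 keeps the lead.}
Take $j\in[s,Ds)$ with $A_{j+1}=\{1\}$. At the end of level $j$ we have
$n_k\le j<n_1$ for all $k\ne1$. In any round that starts with these
inequalities, arm 1 leads, and a challenger with exactly $j$ queries is not
forced and loses its duel by (b). So the inequalities persist through round
$T$, and $n_k(T)\le j<Ds$ for all $k\ne1$. \qed

\end{document}
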